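# With Pairwise Interactions, Mean Ablation Can Apply Any Linear Map to the Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean ablation augments a dataset by replacing each feature with its mean, independently with probability $\lambda$. Liu, Najmi and Sundararajan proved that in linear regression this amounts to a Contribution Covariance Penalty. Their experiments suggest that the description survives in nonlinear models when contributions are replaced by attributions. We determine how badly this extension can fail.

First, we add pairwise interactions to the regression. For every $\lambda\in(0,1)$, every $m\ge31$ and every $m\times m$ matrix $M$, we construct a design with $m+2$ rows whose hat matrix has leading block exactly $M$. Two extra rows are necessary. For interactions of order $d$ among $k$ features, the worst-case squared error of the attribution-based description is of order $k^{d-1}$, and we find the sharp constant.

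Second, the penalty of the trained model can approximate any continuous function of $\lambda$. This holds for pairwise models with Integrated Gradients, and for all global minimizers of wide ReLU networks with Shapley attributions.

## 1 Motivation and Related Work

Training on randomly ablated inputs is usually explained as regularization. For linear least squares the explanation is exact. Dropout is a weighted ridge penalty [2, 3]. Liu, Najmi and Sundararajan [1] showed that mean ablation penalizes features whose contributions cancel. They call this the Contribution Covariance Penalty (CCP), and they call the penalty for inverted input dropout the Modified L2 Penalty (ML2P).

They also proposed a way to carry both penalties to nonlinear models, using attributions such as Integrated Gradients [4]. In their experiments each penalty falls as the corresponding ablation rate rises. *Which features of the linear theory must survive in a nonlinear model? How far can the ablated fit be from the penalized one?*

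The closest negative results are those of Helmbold and Long [5]. They show that in a ReLU network, the dropout loss minus the ordinary loss can be negative, can depend on the labels, and need not be monotone in the dropout rate. They also show that dropout can force negative weights, and they introduce the excess clean risk of a dropout minimizer as an object of study. Lengerich, Xing and Caruana [6] observe that input dropout scales a multiplicative interaction of order $s$ by $(1-\lambda)^s$. Ma et al. [7] bound the gap between dropout training and inference. Lin et al. [8] and Morisset, Durmus and Hardy [9] analyze the generalization of augmented least squares under distributional assumptions, starting from a mean–variance decomposition that we also use.

We know of no earlier result that determines which maps from labels to predictions ablation can produce, or its sharp worst-case error at a given interaction order. Our statements are in the spirit of the prescribed generalization curves of Chen et al. [10]. Our main construction borrows the idea of relaying linear combinations from network coding [11].

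### 1.1 Our Results

- With pairwise interactions, mean ablation can apply any prescribed linear map to the labels of all but two rows, and two is optimal (Theorem 1). For example, there is a single design on which every labelling of these rows is learned with its sign reversed.

- With interactions of order $d\ge2$, the worst-case training value of $1-R^2$ is asymptotic to
$$\frac{1}{4(1-\lambda)^2}\binom{k}{d-1}\Big(\frac{\lambda}{1-\lambda}\Big)^{d-1}.$$
So is the worst-case normalized squared distance to the CCP-penalized fit, which is zero for $d=1$ by [1] (Theorem 2).

- In pairwise models, the CCP can approximate any continuous curve in $\lambda$, and the ML2P any nonnegative one (Theorem 3). The CCP statement extends to wide ReLU networks with Shapley attributions (Theorem 4).

## 2 Effect of Ablated Data Augmentation on Interaction Models

### 2.1 Ablated Data Augmentation

A *design* is a matrix $X\in\mathbb R^{n\times k}$ whose columns have mean zero. Its rows $x_i$ have labels $y_i$. We write $f(X)=(f(x_i))_i$, a bar for an average, and $|\cdot|$ for the Euclidean norm. Put
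$$p=1-\lambda,\qquad \tau=\lambda/p,\qquad 0<\lambda<1 .$$
As the augmented dataset of [1] grows, its least squares objective converges, up to normalization, to
$$L(f)=\sum_i\mathbb E\,\big(y_i-f(\xi\odot x_i)\big)^2,$$
where $\xi$ has independent Bernoulli$(p)$ coordinates.

Let $\mathcal F_d$ be the span of the monomials $x^S=\prod_{j\in S}x_j$ with $|S|\le d$. We give coefficient zero to monomials that vanish on every row. On the span of the others, $L$ is strictly convex. The minimizer $\hat f$ is therefore unique and inherits the symmetries of the data. Its fitted values are $\hat y=\hat f(X)=Hy$, where $H$ is the *hat matrix*. Note that $H\mathbf 1=\mathbf 1$.

We use three identities, derived in Appendix A. With $g(x)=f(px)$,
$$L(f)=|y-g(X)|^2+P(g),\qquad P(g)=\sum_i\sum_{S\ne\emptyset}\tau^{|S|}\big(x_i^S\,\partial_Sg(x_i)\big)^2. \tag{1}$$
The function $\hat g(x)=\hat f(px)$ is the inverted input dropout fit.

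For $d=2$, put $v=g(X)$ and $r_i=x_i\cdot\nabla g(x_i)$. Then
$$f(X)=v+\tau r+\tau^2\big(r-v+(\bar v-\bar r/2)\mathbf 1\big). \tag{2}$$

Our designs repeat each *base feature* $l$ some number $N_l$ of times. A function $g\in\mathcal F_2$ that is symmetric in the copies corresponds to a quadratic $G$ in the base features, obtained by setting the copies equal. If all $N_l\ge2$, every quadratic arises in this way. Writing $x_i$ also for the base rows,
$$P(g)=\tau\sum_{i,l}\frac{(x_{il}\partial_lG(x_i))^2}{N_l}+\tau^2\sum_i\Bigg[\sum_{l<l'}\frac{(x_{il}x_{il'}\partial_{ll'}G)^2}{N_lN_{l'}}+\sum_{l:N_l\ge2}\frac{(x_{il}^2\partial_{ll}G)^2}{2N_l(N_l-1)}\Bigg]. \tag{3}$$

### 2.2 Contribution Covariance Penalty

Let $\phi_j(x)$ be the Shapley value of feature $j$ in the game $S\mapsto f(\mathbf 1_S\odot x)$ [13]. On $\mathcal F_d$ it divides each monomial equally among its variables, so it equals Integrated Gradients with the mean as baseline [4, 12]. Following [1], with variances taken over the rows,
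$$\mathrm{CCP}(f)=n\sum_j\operatorname{var}(\phi_j)-n\operatorname{var}(f).$$
The *CCP-penalized fit* minimizes $|y-f(X)|^2+\lambda\,\mathrm{CCP}(f)$ over $\mathcal F_d$. We denote its fitted values by $\hat y_{\rm ccp}$. Theorem 1 of [1] gives $\hat y_{\rm ccp}=\hat y$ when $d=1$.

If $f$ and all its attributions have mean zero, the penalty is a sum over rows:
$$\mathrm{CCP}(f)=\sum_i\Big(\sum_j\phi_j(x_i)^2-f(x_i)^2\Big). \tag{4}$$

### 2.3 Modified L2 Penalty

For the second penalty, [1] replaces coefficients by average gradients. We take
$$\mathrm{ML2P}(g)=\sum_j\operatorname{var}(x_j)\,\frac1n\sum_i\Big(\int_0^1\partial_jg(\alpha x_i)\,d\alpha\Big)^2 .$$
Our result also holds if the average over rows is taken before squaring. Rescaling a column changes neither the fitted values nor the two penalties, so all our designs can be standardized.

### 2.4 Formal Results

**Theorem 1 (Mean Ablation Realizes Every Matrix).** *Let $d=2$, $\lambda\in(0,1)$ and $m\ge31$.*

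*(a) For every $M\in\mathbb R^{m\times m}$ there is a design with $m+2$ rows whose hat matrix has leading $m\times m$ block $M$.*

*(b) For all large $c$, no design with $m$ or $m+1$ rows has leading block $cI$.*

Smaller matrices can be padded to size 31.

Ablating a feature that already equals its mean has no effect, so a gradient in that feature is free at that row. We use this to confine the gradient at each row to a chosen subspace. The symmetry of the Hessian then lets the rows pass labels to one another. The following lemma, proved in Appendix B, supplies the subspaces.

**Lemma 1 (Routing).** *For $m\ge31$ and $B\in\mathbb R^{m\times m}$ there are subspaces $V_i\subseteq\mathbb R^m$, $i\in\mathbb Z_m$, with bases depending continuously on $B$, such that:*

1. *For each $y'\in\mathbb R^m$, some symmetric matrix with diagonal $y'$ has row $i$ in $V_i$ for every $i$.*
2. *If $Q$ is symmetric with diagonal $y'$, and each row $i$ is within $\eta\ge0$ of $V_i$, then $Q\mathbf 1=By'+O(\eta)$, uniformly for bounded $B$.*
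3. *None of the linear forms $\rho_i$, $\ \rho_j-\rho_i$ $(j\ne i)$ and $(m+1)\rho_i-\sum_j\rho_j$ vanishes for all $\rho\in V_i$.*

*Proof of Theorem 1.* For (a), let $n=m+2$ and index the rows by $\mathbb Z_m\cup\{a,b\}$. Consider labels $y=(y',0,0)$ with $|y'|\le1$.

**The limiting map.** Given $B$, let $R=2(I-B/n)$ and $\omega=(1,\dots,1,m+1)\in\mathbb R^n$. Let $r^*$ be the orthogonal projection of $(Ry',0,0)$ onto $\omega^\perp$. We will force $v\to y$ and $r\to r^*$.

Since $|\omega|^2=n(n-1)$, the mean of $r^*$ is $m\,\mathbf 1^TRy'/n^2$. Substitute $v=y$ and $r=r^*$ in (2). The first $m$ coordinates of the result are $M_\infty(B)y'$, where
$$M_\infty(B)=(1-\tau^2)I+\frac{\tau^2}{n}\mathbf 1\mathbf 1^T+\tau(1+\tau)(I-\kappa\mathbf 1\mathbf 1^T)R,\qquad \kappa=\frac1{n(n-1)}+\frac{\lambda m}{2n^2}.$$
As $m\kappa<1$, the affine map $M_\infty$ is a bijection. Let $B_0=M_\infty^{-1}(M)$.

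**The design.** For $\rho\in V_i$ define a column $z\in\mathbb R^n$ by
$$z_j=\rho_j-\rho_i\quad(j\in\mathbb Z_m),\qquad z_a=-\rho_i,\qquad z_b=(m+1)\rho_i-\sum_j\rho_j .$$
It has mean zero, and $z_i=0$. By part 3 of the lemma, a generic basis of $V_i$ at $B_0$ gives columns that vanish only at row $i$. Extend these bases continuously over a closed ball $\mathcal B$ centered at $B_0$, small enough to preserve this property. The base features are:

- feature $0$, the column $u=(1,\dots,1,-(m+1))$;
- for each $i\in\mathbb Z_m$, the columns obtained from the basis of $V_i$;
- a fixed basis of $\mathbf 1^\perp$ with no zero entries.

The last group makes the rows affinely independent. Put $V_a=V_b=\{0\}$. For each row $i$, the vectors $\mathbf 1$, $u$ and the columns vanishing at $i$ form a basis of
$$W_i=\{z\in\mathbb R^n:\ (z_j-z_a)_{j\in\mathbb Z_m}\in V_i\}.$$

Repeat $u$ exactly $t^3$ times and every other base feature $t^2$ times. By (1) and (3),
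$$\frac{t^3}{\tau}L=\frac{t^3}{\tau}|y-v|^2+\sum_i\big(u_i\partial_0G(x_i)\big)^2+t\sum_i\sum_{l\ge1}\big(x_{il}\partial_lG(x_i)\big)^2+E_t(G). \tag{5}$$
Here $E_t\ge0$, and $E_t(G)=O(1/t)$ when $G$ has bounded coefficients. All estimates below are uniform in $B\in\mathcal B$ and $|y'|\le1$.

To each quadratic $G$ associate the matrix
$$\Gamma_{ij}=G(x_i)+\tfrac12\nabla G(x_i)\cdot(x_j-x_i). \tag{6}$$
If $G=c+\beta\cdot x+x^TAx$ with $A$ symmetric, then $\Gamma_{ij}=c+\beta\cdot(x_i+x_j)/2+x_i^TAx_j$. So $\Gamma$ is symmetric, with diagonal $v$. Its row $i$ is a multiple of $\mathbf 1$ plus the combination of base columns with coefficients $\frac12\partial_lG(x_i)$. Averaging (6) over $j$ gives
$$r=2(v-\Gamma\mathbf 1/n). \tag{7}$$

**A competitor.** Take $Q$ from part 1 of the lemma. Extend it to a symmetric $n\times n$ matrix $\Gamma$ by setting $\Gamma_{aj}=0$ and $\Gamma_{bj}=\theta$ for $j\ne b$, and $\Gamma_{bb}=0$. Each row $i$ lies in $W_i$, and $\Gamma\mathbf 1=(By',0,0)+\theta\omega$. Choose $\theta$ so that $2(y-\Gamma\mathbf 1/n)=r^*$.

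Expanding row $i$ in the basis of $W_i$ gives a vector $\gamma_i$ with
$$\Gamma_{ij}-\Gamma_{ii}=\tfrac12\gamma_i\cdot(x_j-x_i)\quad\text{for all } j.$$
It is supported on feature $0$ and the features vanishing at row $i$.

Every point is uniquely $x=\sum_i\alpha_ix_i+x^\perp$, with $\sum_i\alpha_i=1$ and $x^\perp$ orthogonal to all rows. Define the quadratic
$$G(x)=\alpha^T\Gamma\alpha+\sum_i\alpha_i\,\gamma_i\cdot x^\perp .$$
Then $G(x_i)=y_i$. Differentiating along the vectors $x_j-x_i$ and along the orthogonal directions shows that $\nabla G(x_i)=\gamma_i$. Hence the first and third terms of (5) vanish, and the second equals $|r^*|^2$. The coefficients of $G$ are continuous in $(B,y')$, hence bounded. The minimum of (5) is therefore at most $|r^*|^2+O(1/t)$.

**The minimizer.** Now let $G,\Gamma,v,r$ belong to the minimizer of (5). The bound just proved gives $v=y+o(1)$ and $x_{il}\partial_lG(x_i)=o(1)$ for $l\ge1$. It then also gives $|r|\le|r^*|+o(1)$.

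The nonzero entries $x_{il}$ are bounded away from zero, so row $i$ of $\Gamma$ is within $o(1)$ of $W_i$. For $j\in\mathbb Z_m$, rows $a$ and $b$ give
$$\Gamma_{aj}=\Gamma_{aa}+o(1)=o(1),\qquad \Gamma_{bj}=\Gamma_{ba}+o(1).$$
Consequently row $i$ of the leading block of $\Gamma$ is within $o(1)$ of $V_i$. By part 2 of the lemma and (7),
$$r=(Ry',0,0)-\tfrac2n\Gamma_{ba}\,\omega+o(1).$$
Thus the projection of $r$ onto $\omega^\perp$ is $r^*+o(1)$. Since $|r|\le|r^*|+o(1)$, we get $r=r^*+o(1)$. By (2), the leading block $M_t(B)$ of the hat matrix converges to $M_\infty(B)$ uniformly on $\mathcal B$.

**Exact equality.** Row $a$ has no zero entry, so the normal equations on $\mathcal F_2$ are nonsingular and $M_t$ is continuous. For large $t$, the map
$$B\mapsto B_0+B-M_\infty^{-1}(M_t(B))$$
sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, and at that point $M_t(B)=M$. This proves (a).

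For (b), the case $n=m$ follows from $H\mathbf 1=\mathbf 1$. Let $n=m+1$. If $X=0$, then $H$ averages the labels and has norm one. Otherwise delete zero columns and scale the remaining $k$ columns to unit norm. Then $XX^T$ has a unit eigenvector $y\perp\mathbf 1$ with eigenvalue $\sigma\ge k/n$.

The linear function $g(x)=x\cdot X^Ty/\sigma$ interpolates $y$ and has $P(g)=\tau/\sigma\le\tau n/k$. For the minimizer, Cauchy–Schwarz therefore gives $|r|^2\le kP(\hat g)/\tau\le n$. Comparison with $g=0$ gives $|v|\le2$. By (2), $|Hy|\le C$, where $C$ depends only on $n$ and $\lambda$.

The vector $y-y_n\mathbf 1$ is supported on the first $m$ rows and has norm at least one. Its image under $H$ has norm at most $C+\sqrt n$. This excludes every $c>C+\sqrt n$. ∎

The construction uses many features. We now determine how large the effect of ablation can be with $k$ features.

**Theorem 2 (Worst-Case Error of the Penalty).** *Fix $d\ge2$ and $\lambda\in(0,1)$. As $k\to\infty$,*
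$$\sup\frac{|\hat y-\hat y_{\rm ccp}|^2}{|y-\bar y\mathbf 1|^2}\ \sim\ \sup\frac{|\hat y-y|^2}{|y-\bar y\mathbf 1|^2}\ \sim\ \frac{1}{4p^2}\binom{k}{d-1}\tau^{d-1}.$$
*The suprema are over all designs with $k$ features and all nonconstant labels. They are attained asymptotically by datasets with five rows that $\mathcal F_2$ fits exactly.*

*Proof.* Both fits commute with adding a constant to $y$, so assume $\bar y=0$ and $|y|=1$.

We have $\mathrm{CCP}(f)\ge-|f(X)|^2$. The penalized objective is thus a quadratic that is bounded below, and it has a minimizer. Comparison with $f=0$ gives $p|\hat y_{\rm ccp}|^2\le2\,y\cdot\hat y_{\rm ccp}$, so $|\hat y_{\rm ccp}|\le2/p$. It therefore suffices to prove the stated asymptotics for $\sup|\hat y|^2$.

**Upper bound.** The function $\hat g$ minimizes (1) among its own multiples. Hence
$$|\hat g(X)-y/2|^2+P(\hat g)=1/4. \tag{8}$$
Expand the vector $q(\alpha)=\hat g(\alpha X)$ as $\sum_{s=0}^d(\alpha-1)^sq_s$. Coordinate $i$ of $q_s$ is $\sum_{|S|=s}x_i^S\partial_S\hat g(x_i)$. By (8) and Cauchy–Schwarz,
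$$|q_0|\le1,\qquad |q_s|^2\le\tfrac14\tbinom ks\tau^{-s}\quad(s\ge1).$$

The bound on $q_d$ can be improved. The vector $q(0)$ is constant, and $q'(0)$ has mean zero because $X$ is centered. Let $\Pi$ project onto $\mathbf 1^\perp$. These two facts give
$$\Pi q_d=\Pi q_{d-1}+O(k^{(d-2)/2}),\qquad (I-\Pi)q_d=\tfrac{d-1}{d}(I-\Pi)q_{d-1}+O(k^{(d-2)/2}),$$
with constants depending only on $d$ and $\lambda$. So $|q_d|\le|q_{d-1}|+O(k^{(d-2)/2})$. Since $\hat y=q(1+\tau)$,
$$|\hat y|\le\tau^{d-1}(1+\tau)|q_{d-1}|+O(k^{(d-2)/2})\le\frac1{2p}\sqrt{\tbinom k{d-1}\tau^{d-1}}+O(k^{(d-2)/2}).$$

**Lower bound.** Fix $t$. Take $K=k-t$ copies of a feature $u$ and $t$ copies of a feature $z$, with the following rows. Here $|y|^2=2$.

| Row | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $u$ | $1$ | $1$ | $0$ | $0$ | $-2$ |
| $z$ | $1$ | $-1$ | $\epsilon$ | $-\epsilon$ | $0$ |
| $y$ | $0$ | $0$ | $1$ | $-1$ | $0$ |

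The function $z(1-u)/\epsilon$ fits these labels exactly. The polynomials
$$\chi_s(u_1,\dots,u_K)=\tbinom Ks^{-1/2}\sum_{|S|=s}\ \prod_{j\in S}\frac{u_j-p}{\sqrt{p\lambda}}$$
are orthonormal under Bernoulli$(p)$ inputs. They satisfy $\chi_s(\mathbf 1)^2=\binom Ks\tau^s$ and $\chi_s(0)^2=\binom Ks\tau^{-s}$. Choose $\epsilon=1/\chi_{d-1}(0)$.

By symmetry, $\hat f=\sum_{s<d}\chi_s(u)h_s(z)$, where $h_s$ is odd, symmetric and multilinear of degree at most $d-s$. In particular $h_{d-1}(z)=\beta\bar z$ for a scalar $\beta$. If $\zeta$ is the mask of the copies of $z$, then
$$\tfrac12L=\sum_{s<d}\mathbb E\,h_s(\zeta)^2+\mathbb E\Big(1-\beta\bar\zeta-\sum_{s<d-1}\chi_s(0)h_s(\epsilon\zeta)\Big)^2.$$

At the minimizer $L/2\le1$. Since $t$ is fixed, the coefficients of the $h_s$ stay bounded as $K\to\infty$. Oddness gives $h_s(\epsilon\zeta)=O(|\epsilon|)$, so the last sum is $O(K^{-1/2})$. Put $\mu=\mathbb E\bar\zeta^2=p^2+p\lambda/t$. Then
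$$L/2\ge1-2p\beta+2\mu\beta^2-o(1).$$
For any $\beta$, setting the other $h_s$ to zero achieves $1-2p\beta+2\mu\beta^2$. Hence the minimizer has $\beta\to p/(2\mu)$.

Finally, $\hat y_1=-\hat y_2=\chi_{d-1}(\mathbf 1)(\beta+o(1))$, so
$$\frac{|\hat y|^2}{|y|^2}\ge(1+o(1))\frac{p^2}{4\mu^2}\binom k{d-1}\tau^{d-1}.$$
Letting $t\to\infty$ gives $\mu\to p^2$, which matches the upper bound. ∎

For linear models, $\mathrm{CCP}(\hat f)$ and $\mathrm{ML2P}(\hat g)$ are nonincreasing in $\lambda$, because each fit minimizes squared error plus an increasing multiple of its penalty. With pairwise interactions, no restriction on the shape of these curves remains.

**Theorem 3 (Every Penalty Curve Occurs).** *Let $d=2$. Let $\psi$ be continuous on a compact interval $\Lambda\subset(0,1)$, and let $\varepsilon>0$. There is a dataset with*
$$|\mathrm{CCP}(\hat f_\lambda)-\psi(\lambda)|\le\varepsilon\quad\text{for all }\lambda\in\Lambda .$$
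*If $\psi\ge0$, the same statement holds for $\mathrm{ML2P}(\hat g_\lambda)$.*

*Proof.* Use $l$ copies of a feature $z_l$ for each $l=1,\dots,J$. Add $\nu$ copies of $w$, $t$ copies of $u$, and one copy each of $z'$ and $z''$. Take the following rows.

| Row | Nonzero entries | Label |
|---|---|---|
| source $l$ | $z_l=1$ | $\delta$ |
| link | $z_l=\delta c_l$ for all $l$; $\ w=-1$ | $0$ |
| gate | $w=\delta^{-2}$, $u=1$ | $0$ |
| balance | $u=-1$ | $0$ |
| offset 1 | $z'=1$, $z''=-1$ | $Y$ |
| offset 2 | $z'=z''=2$ | $0$ |

For each row, add a mirror row in which the label and all features except $u$ are negated. The design is centered and the fit is odd under this reflection, so (4) applies.

The only odd interaction that is nonzero on the data is $uw$. Therefore
$$G=\delta\sum_l\theta_lz_l+\delta^2(\beta w+\gamma uw)+\beta'z'+\beta''z''.$$
The offset rows form a separate problem, with solution $\beta'=-\beta''=Y/(2+5\tau)$. Their contribution to (4) is
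$$\psi_0(\lambda)=\frac{12Y^2}{p^2(2+5\tau)^2}.$$
By (1) and (3), half the loss on the other rows is
$$\delta^2\sum_l\Big[(1-\theta_l)^2+\frac{\tau\theta_l^2}{l}\Big]+\delta^4\Big[(c\cdot\theta-\beta)^2+\tau\sum_l\frac{c_l^2\theta_l^2}{l}+\frac{\tau\beta^2}{\nu}\Big]+\Big(1+\frac\tau\nu\Big)\Big[(\beta+\gamma)^2+\frac{\tau\gamma^2}{t}\Big].$$

Let $t\to\infty$. The limiting quadratic is strictly convex, and its minimizer satisfies $\gamma=-\beta$, $\ \beta=\nu\,c\cdot\theta/(\nu+\tau)$ and $\theta_l=l/(l+\tau)+O(\delta^2)$. Now let $\delta\to0$. Uniformly on $\Lambda$,
$$\beta\ \to\ h(\tau)=\frac{\nu}{\nu+\tau}\sum_{l=1}^J\frac{c_l\,l}{l+\tau}.$$

These functions $h$ are dense among the continuous functions on the range of $\tau$. Indeed, suppose a signed measure $\pi$ annihilates every $1/(l+\tau)$. The function $s\mapsto\int(s+\tau)^{-1}d\pi(\tau)$ is analytic at infinity and vanishes at all positive integers, so it vanishes near infinity. All moments of $\pi$ are then zero, so $\pi=0$. Density follows from the Hahn–Banach theorem.

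In the same limit, the source, link and balance rows contribute nothing to (4). At the gate row $\hat f=-h\lambda/p^2$. The copies of $w$ share the attribution $h(1-2\lambda)/(2p^2)$ equally, and the squared attributions of the copies of $u$ sum to $O(1/t)$. Thus
$$\mathrm{CCP}(\hat f_\lambda)\to\psi_0-Ah^2,\qquad A(\lambda)=\frac2{p^4}\Big(\lambda^2-\frac{(1-2\lambda)^2}{4\nu}\Big).$$
Choose $\nu$ so that $A>0$ on $\Lambda$, and $Y$ so that $\psi_0>\psi$. Then choose $h$ close to $\sqrt{(\psi_0-\psi)/A}$, then $\delta$ small, and finally $t$ large.

For the second claim take $Y=0$. Only the copies of $w$ contribute to the ML2P in the limit. Each has variance $2(\delta^{-4}+1)/n$ and average gradient $\delta^2(\beta+\gamma u_i/2)/\nu$ at row $i$. Hence
$$\mathrm{ML2P}(\hat g_\lambda)\to\frac{2}{n\nu}\Big(1+\frac1n\Big)h^2 .$$
Averaging before squaring only removes the factor $1+1/n$. Choose $h$ close to $\sqrt\psi$, and rescale $c$ to cancel the constant. ∎

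**Remark 1 (Interpreting Theorem 1).**

- For $d=1$, the formula of [1] makes $H$ symmetric with eigenvalues in $[0,1/p)$. For $d=2$, we can take $M=-I$ to negate the labels, or a permutation matrix to give each row the label of another.

- These designs are easy to fit. Their rows are affinely independent, so ordinary linear regression interpolates every labelling.

- Least squares with any label-independent penalty has a fitted-value map $\Phi$ with $(\Phi(y)-\Phi(-y))\cdot y\ge0$, as one sees by adding the two optimality inequalities. Take $M=-cI$ and any $y$ supported on the first $m$ rows. Then $\Phi$ differs from mean ablation by at least $c|y|$ at one of $\pm y$.

- The hat matrix is continuous near our designs. Exact duplicates and exact zeros can be removed at the cost of an arbitrarily small change in $M$.

**Remark 2 (Comparing the Two Augmentations).** By (1), inverted input dropout is penalized least squares on every $\mathcal F_d$, with penalty $P$. The effects in Theorems 1 and 2 come entirely from evaluating $\hat g$ at $x/p$. For $d=2$, equations (2) and (8) give
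$$|\hat y-\hat g(X)|\le\Big(\frac{\sqrt{k\tau}}{2p}+\tau^2\Big)|y| .$$
These effects therefore disappear when $k\lambda$, the expected number of ablated features per row, tends to zero.

## 3 Extension to Neural Networks

A dataset has finitely many distinct ablated inputs. Call a fully connected ReLU architecture with biases *wide* if its first hidden layer has at least that many units.

A wide network can take arbitrary values on these inputs. To see this, project them onto a line that separates them and use one unit per point. Later layers can pass along a shifted, nonnegative copy of the result. So at each ablated input, every global minimizer of $L$ outputs the average of the labels, weighted by the probability that each row produces that input.

These values determine the Shapley attributions of Section 2.2. They do not determine Integrated Gradients, which depend on the network elsewhere. We therefore use Shapley attributions here.

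**Theorem 4 (Every Penalty Curve Occurs for Wide Networks).** *For $\Lambda,\psi,\varepsilon$ as in Theorem 3, there is a dataset with the following property. For every wide architecture, every $\lambda\in\Lambda$ and every global minimizer $f$ of $L$, we have $|\mathrm{CCP}(f)-\psi(\lambda)|\le\varepsilon$.*

*Proof.* By the Weierstrass theorem we may assume $\psi=c_0-2h$, where $h(\lambda)=\sum_{l=1}^Jc_l\lambda^l$. We list rows with entries in $\{0,1\}$, and add the negative of each row with the negated label. Then $f$ is odd on the ablated inputs, and (4) applies.

Take $N$ rows with $w_1=w_2=1$ and label $1$. For each $l\le J$, take one row with label $1+c_l$ in which $w_1$, $w_2$ and $l$ private features equal $1$.

If an ablation of row $l$ keeps a private feature, then $f=1+c_l$ there. At a nonzero ablation of a listed row that keeps no private feature, $f$ equals
$$\theta=1+\frac{h(\lambda)}{N+\sum_l\lambda^l}=1+\frac{h(\lambda)}N+O(N^{-2}).$$
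Each of the first $N$ rows has attributions $\theta/2$ and $\theta/2$. With their negatives, these rows contribute $-N\theta^2=-N-2h+O(1/N)$ to (4). The other rows contribute a fixed polynomial in $\theta$. This equals $C+O(1/N)$, with $C$ independent of $N$ and $\lambda$.

It remains to adjust the constant. On two new features, add $N'$ rows $(1,0)$ with label $Y$, $N'$ rows $(0,1)$ with label $-Y$, and one row $(1,1)$ with label $0$. Rows with a single nonzero entry contribute nothing to (4). The last row has attributions $\pm YN'/(N'+\lambda)$. With its negative it contributes $4Y^2+o(1)$ as $N'\to\infty$.

Choose $N$ large, then $Y$ with $4Y^2=N+c_0-C$, and then $N'$ large. ∎

## 4 Conclusion

The equivalence in [1] gives mean ablation a symmetric, bounded hat matrix and a monotone penalty curve. With pairwise interactions, the hat matrix is arbitrary outside two rows and columns, and the penalty curve can have any shape. Each additional order of interaction multiplies the worst-case squared error by a factor of order $k$.

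These are worst-case statements about exact minimizers, with penalties measured on the training rows. They do not contradict the experiments of [1]. They show that an explanation of those experiments needs assumptions on the data or on the training procedure. We do not know whether Theorem 1 holds for every $d\ge3$, or how few features it requires.

## 5 Broader Impact

This work is theoretical. It suggests that a nonlinear model trained with mean ablation should be checked on unablated inputs, since a small ablated loss does not guarantee a good fit to them.

## References

[1] F. Liu, A. Najmi and M. Sundararajan. The penalty imposed by ablated data augmentation. arXiv:2006.04769, 2020.

[2] N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever and R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *JMLR*, 2014.

[3] S. Wager, S. Wang and P. Liang. Dropout training as adaptive regularization. *NeurIPS*, 2013.

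[4] M. Sundararajan, A. Taly and Q. Yan. Axiomatic attribution for deep networks. *ICML*, 2017.

[5] D. P. Helmbold and P. M. Long. Surprising properties of dropout in deep networks. arXiv:1602.04484, 2016.

[6] B. Lengerich, E. P. Xing and R. Caruana. Dropout as a regularizer of interaction effects. *AISTATS*, 2022.

[7] X. Ma, Y. Gao, Z. Hu, Y. Yu, Y. Deng and E. Hovy. Dropout with expectation-linear regularization. *ICLR*, 2017.

[8] C.-H. Lin, C. Kaushik, E. L. Dyer and V. Muthukumar. The good, the bad and the ugly sides of data augmentation: an implicit spectral regularization perspective. *JMLR*, 2024.

[9] L. Morisset, A. Durmus and A. Hardy. Characterizing the generalization error of random feature regression with arbitrary data-augmentation. arXiv:2605.10290, 2026.

[10] L. Chen, Y. Min, M. Belkin and A. Karbasi. Multiple descent: design your own generalization curve. *NeurIPS*, 2021.

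[11] S.-Y. R. Li, R. W. Yeung and N. Cai. Linear network coding. *IEEE Transactions on Information Theory*, 2003.

[12] G. Owen. Multilinear extensions of games. *Management Science*, 1972.

[13] M. Sundararajan and A. Najmi. The many Shapley values for model explanation. *ICML*, 2020.

## Appendix A: Expanding the Ablated Loss

For $f=\sum_Sc_Sx^S$, the quadratic part of $L$ vanishes exactly when $f(\xi\odot x_i)=0$ for all masks and rows. This is equivalent to $c_Sx_i^S=0$ for all $S$ and $i$, which gives the strict convexity claimed in Section 2.1.

Let $\eta_j=\xi_j/p-1$. These variables are independent, with mean zero and variance $\tau$. By multilinearity,
$$f(\xi\odot x)=g(x+\eta\odot x)=\sum_S\eta^Sx^S\partial_Sg(x).$$
The products $\eta^S$ are orthogonal, with second moments $\tau^{|S|}$. This proves (1).

For (2), write $g(X)=g_0\mathbf 1+g_1+g_2$, split by degree. Then $r=g_1+2g_2$, so $g_2=r-v+g_0\mathbf 1$. Centering gives $\bar g_1=0$, so $g_0=\bar v-\bar r/2$. Finally,
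$$f(X)=g_0\mathbf 1+(1+\tau)g_1+(1+\tau)^2g_2=v+\tau r+\tau^2g_2 .$$

For (3), consider a point where all copies of each base feature agree. The derivative of $g$ in one copy of feature $l$ is $\partial_lG/N_l$. The mixed derivative in copies of different features is $\partial_{ll'}G/(N_lN_{l'})$. In two copies of the same feature it is $\partial_{ll}G/(N_l(N_l-1))$. Substitute these in (1) and count the terms.

## Appendix B: Proof of the Routing Lemma

Let $s=\lfloor(m-7)/2\rfloor$, so that $s\ge12$. Define the offsets
$$C=\{1,\ s,\ 1-s\},\qquad T=\{2,\dots,s-2\}\cup\{s+1,\ s+2\},\qquad e=s+3 .$$
Their absolute values are $1,\dots,\lfloor(m-1)/2\rfloor$, each occurring once. So every pair in $\mathbb Z_m$ is $\{i,i+o\}$ for exactly one $i$ and one offset $o$, apart from the antipodal pairs when $m$ is even.

Given weights $w_{i,o,c}$, let $V_i$ consist of the vectors $\rho$ satisfying
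$$\rho_{i+c}=2\rho_i\quad(c\in C),\qquad \rho_{i+e}=0,\qquad \rho_{i+m/2}=0\quad(m\text{ even}),$$
$$\rho_{i+o}=\rho_{i-e}+w_{i,o,0}\,\rho_i+\tfrac12\sum_{c\in C}w_{i,o,c}\,\rho_{i-c}\qquad(o\in T).$$
The free coordinates are $\rho_i$ and the $\rho_{i-o}$ for $o\in C\cup T\cup\{e\}$. They give a basis that is continuous in the weights.

**Part 1.** A symmetric matrix $Q$ with diagonal $y'$ has its rows in these spaces exactly when
$$Q_{i,i+c}=2y'_i,\qquad Q_{i,i+e}=0,\qquad Q_{i,i+o}=\sum_{c\in C\cup\{0\}}w_{i,o,c}\,y'_{i-c}\quad(o\in T), \tag{9}$$
and its antipodal entries vanish. Each pair is assigned once, so there is exactly one such matrix $Q(y')$. It is linear in $y'$.

**Part 2.** We choose the weights so that $Q(y')\mathbf 1=By'$. Take $y'$ to be the $l$-th unit vector. The adjustable entries in (9) are then the weights $w_{l+c,o,c}$ on the distinct edges
$$\{l+c,\ l+c+o\},\qquad c\in C\cup\{0\},\ o\in T .$$
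Different values of $l$ use disjoint sets of weights. It suffices to show that weights on these edges can produce any vector of row sums. By translation, assume $l=0$.

The graph is a union of four stars, centered at $0$, $1$, $s$ and $s'=m+1-s$. Note that $s'-s\in\{8,9\}\subset T$. The stars cover $\mathbb Z_m$:

- Those at $0$ and $1$ cover $0,\dots,s-1$ and $s+1$.
- The one at $s$ covers $s$ and $s+2,\dots,2s-2$.
- The one at $s'$ covers $s'+2,\dots,m-1$, and $s'+2\le s+11\le2s-1$.

The graph contains the five-cycle $0,\ s+2,\ s,\ s',\ 2$, and the center $1$ is adjacent to $s+2$. It is therefore connected and not bipartite.

A vector $\varphi$ orthogonal to all achievable row sums satisfies $\varphi_i+\varphi_j=0$ on every edge, which forces $\varphi=0$. So the map from edge weights to row sums is onto. A fixed right inverse gives suitable weights that are affine in $B$.

Now suppose the rows of a symmetric $Q$ are only within $\eta$ of the spaces $V_i$. Then each defining equation holds up to $O(\eta)$. Substituting the equations for $C$ and $e$ into those for $T$ gives (9) up to $O(\eta)$. Hence $Q\mathbf 1=By'+O(\eta)$, uniformly for bounded $B$.

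**Part 3.** The coordinate $\rho_i$ is free. The form $\rho_j-\rho_i$ is nonzero on $V_i$ in each case:

- If $\rho_j$ is free, this is immediate.
- For $j=i+c$ with $c\in C$, it equals $\rho_i$.
- For $j=i+e$ or $j=i+m/2$, it equals $-\rho_i$.
- For $j=i+o$ with $o\in T$, it contains the free coordinate $\rho_{i-e}$ with coefficient $1$.

Finally, $(m+1)\rho_i-\sum_j\rho_j$ contains $\rho_{i-e}$ with coefficient $-(1+|T|)\neq0$. ∎
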